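# The Price of Convexity in Model Reduction of Finite Unit Sample Response Segments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Megretski's semidefinite program fits a response segment $h_0,\dots,h_n$ at least as well as every stable model of order $m$, at the cost of $m$ additional anti-stable poles. This paper shows that a method depending continuously on the data cannot save any of these poles. In Megretski's norm, for $n$ exceeding a constant multiple of $m$, coming within a factor $1+\epsilon$ of the best stable fit of order $m$ requires order $2m$, where $\epsilon>0$ is an absolute constant. When the output must be stable, the obstruction persists in every norm and for every finite factor: for $m\ge3$ and $n\ge 4m-6$, order $2m-2$ is necessary and order $2m-1$ is sufficient. The lower bounds cover quasi-convex relaxations with a fixed feasible set and continuous rounding.

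**Key Words:** model reduction, convex relaxation, continuous selection, stable partial realization.

## 1 Introduction

This section explains the question under study and relates the answers to earlier work.

### Convex fitting of finite segments

Consider approximating a real sequence $h_0,\dots,h_n$ by the initial segment of the unit sample response of a stable system of order $m\ll n$. Megretski [1] measures the error by the largest modulus of its discrete Fourier transform, and adds to the model an anti-stable term whose poles mirror the stable ones. The enlarged problem is quasi-convex, but its solution has order up to $2m$.

It is remarked in [1] that no norm is known in which the original problem is tractable, and that a convexity structure on models of order $m$ is either absent or undiscovered. This suggests two ways to improve the method: use fewer additional poles, or find a better norm.

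### Limits of improvement

Both possibilities are examined here through a property that convex parameterizations provide: a nearly optimal model can be chosen continuously in the data.

In the norm of [1], a continuous and nearly optimal choice requires order exactly $2m$, wherever the poles may lie (Theorem 1). In an arbitrary norm, a continuous choice of a *stable* model with any finite suboptimality factor requires order at least $2m-2$ for $m\ge3$ (Theorem 2), and order $2m-1$ suffices (Theorem 3). These statements assume that $n$ is at least a suitable multiple of $m$. If one both changes the norm and gives up stability, order $m$ is enough (Theorem 4).

The lower bounds use no complexity assumptions. They do not bound the running time of arbitrary discontinuous algorithms.

### Related work

Gutknecht and Trefethen [2] showed that best rational approximations on the disk need not be unique. Ghane and Hassibi [3] proved that exact H-Infinity reduction to order $m$ is NP-hard. Both results keep the order fixed, whereas the question here is how much extra order removes the non-convexity. The device of treating large disks as half-planes, in order to force a rational function to be real, appears in [3] and is used in Theorem 5 below.

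For real-valued rational approximation, continuous near-best selections exist with no increase in degree (Konyagin [4]), though in general not uniformly continuous ones (Ryutin [5]). Theorem 4 transfers the classical quasi-convexity of that problem [6] to finite segments.

In systems theory, instability of partial realizations was studied by Byrnes and Lindquist [7]. Disconnected sets of stabilizing controllers, and topological obstructions to convexification, are treated in [8, 9]. The seed of Theorem 2 is the familiar fact that a chain of integrators has no stabilizing controller of low order. Hardt, Ma and Recht [10] obtain a benign fitting problem by restricting the denominators, and use extra order to weaken the restriction. Theorem 2(b) shows that, over all stable or marginally stable models, extra order up to $n/2$ does not eliminate spurious local minima.

## 2 Main Results

The class of methods is specified first. The statements and their proofs follow.

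### Models and reduction methods

Let $\mathcal L_n$ be the space of real sequences $y=\{y_t\}_{t=0}^n$, and let $j=\sqrt{-1}$. For $\phi(z)=\sum_{t<n}\phi_tz^t$ put $\langle y,\phi\rangle=\sum_t\phi_ty_{t+1}$. Given $k<n$, a real polynomial $Q$ of degree at most $k$ *annihilates* $y$ if

$$\langle y,z^tQ\rangle=0\qquad(t=0,\dots,n-1-k).$$

Three classes of models are used:

- $\mathcal R_k$ consists of the sequences annihilated by some $Q\ne0$.
- $\mathcal S_k$ consists of those annihilated by a monic Schur polynomial of degree $k$ (all roots in $|z|<1$). These are the response segments of stable proper systems of order at most $k$.
- $\bar{\mathcal S}_k$ is defined in the same way with roots in $|z|\le1$. It is the closure of $\mathcal S_k$.

Write $\tilde y(z)=\sum_t y_tz^{-t}$, $\theta=2\pi/(n+1)$ and $z_l=e^{j\theta l}$. The norm of [1] is $\|y\|_{n,\infty}=\max_l|\tilde y(z_l)|$. Comparing coefficients modulo $z^{n+1}-1$ shows that $Q$ annihilates $y$ if and only if

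$$Q(z_l)\tilde y(z_l)=P(z_l)\quad\text{for all }l\tag{1}$$

for some real polynomial $P$ of degree at most $k$.

For a given norm, let $d_m(h)=\inf_{y\in\mathcal S_m}\|h-y\|$. A map $A:\mathcal L_n\to\mathcal L_n$ has *ratio* $C$ if

$$\|h-A(h)\|\le C\,d_m(h)\quad\text{for all }h.$$

Such a map fixes every point of $\bar{\mathcal S}_m$ and is continuous at those points.

### Convexity implies continuity

A *convex scheme* of order $k$ and ratio $C$ consists of a convex subset $X$ of a normed space, a cost $F(h,x)$ that is continuous in $h$ and quasi-convex in $x\in X$, and a continuous rounding map $\tau:\mathcal L_n\times X\to\mathcal R_k$, such that

$$\inf_x F(h,x)\le d_m(h),\qquad \|h-\tau(h,x)\|\le C\,F(h,x).$$

A convex scheme yields a continuous map of any ratio $C'>C$. Indeed, the open sets $\{h:\ CF(h,x)<C'd_m(h)\}$, $x\in X$, cover the complement of $\bar{\mathcal S}_m$. Take a subordinate locally finite partition of unity $w_i$, with associated points $x_i$. Set $A(h)=\tau(h,\sum_i w_i(h)x_i)$ on this complement, and $A(h)=h$ on $\bar{\mathcal S}_m$.

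The method of [1] is a convex scheme of order $2m$ and ratio $1$. Its variables are trigonometric polynomials $a,b,c$ of degree at most $m$, with $a>0$ and $b$ even and $c$ odd. The output has Fourier samples $(b+jc)/a$, and $F$ is its error. By (1), the output lies in $\mathcal R_{2m}$, and every element of $\mathcal S_m$ is a possible output, since $P/Q=P\bar Q/|Q|^2$.

### Bounds on the order

**Theorem 1** *There are absolute constants $\epsilon,K>0$ such that the following holds for $m\ge1$, $n\ge Km$ and the norm $\|\cdot\|_{n,\infty}$. If a continuous map $A:\mathcal L_n\to\mathcal R_k$ has ratio $1+\epsilon$, then $k\ge2m$.*

*Moreover, if $A_1,\dots,A_r:\mathcal L_n\to\mathcal R_k$ are continuous and $\min_\nu\|h-A_\nu(h)\|\le(1+\epsilon)d_m(h)$ for all $h$, then $k\ge m+2\lfloor m/(2r)\rfloor$.*

Thus the order in [1] is optimal. Even taking the best of $r$ convex schemes of ratio $1$ cannot achieve order $m$ unless $r>m/2$. The constants come from a compactness argument and are not computed.

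**Theorem 2** *Let $3\le m_0,m_1\le k\le m_0+m_1-3$ and $n\ge2k$. For every norm on $\mathcal L_n$ there are $c,C>0$ with the following property. For each $\delta\in(0,1]$ there are distinct $y^0\in\mathcal S_{m_0}$ and $y^1\in\mathcal S_{m_1}$ with*

$$c\le\|y^0\|\le C,\qquad\|y^1-y^0\|\le C\delta^{m_0+m_1-1},$$

*such that every connected subset of $\bar{\mathcal S}_k$ containing both has a point at distance at least $c\,\delta^{k+1}$ from $y^0$. Consequently, in every norm:*

*(a) if $m\ge3$ and $n\ge4m-6$, no continuous map $\mathcal L_n\to\bar{\mathcal S}_{2m-3}$ has a finite ratio;*

*(b) if $k\ge3$ and $n\ge2k$, there is $h\in\mathcal S_3$ for which $\|h-y\|$ has a local minimum over $y\in\bar{\mathcal S}_k$ with a positive value.*

**Theorem 3** *For $m\ge1$, $n\ge2m$ and every norm, there is a continuous map $A:\mathcal L_n\to\bar{\mathcal S}_{2m-1}$ of finite ratio, with $A(h)\in\mathcal S_{2m-1}$ whenever $d_m(h)>0$.*

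In Theorem 3 the ratio depends on $m$, $n$ and the norm, and no efficient algorithm is claimed. Whether order $2m-2$ suffices for $m\ge3$ is left open.

**Theorem 4** *For every $n$ there is a norm on $\mathcal L_n$ admitting, for each $m<n$, a convex scheme of order $m$ and ratio $1$. Its output need not be stable.*

Hence Theorem 1 does not extend to all norms, and stability cannot be omitted from Theorem 2(a).

### Proof of Theorem 1

The plan is to place at $m$ separate frequencies a pattern with two incompatible first order fits. A continuous method must switch between the fits, and for some data it is switching at all $m$ frequencies at once.

Put

$$f_0(x)=\frac1{1+jx},\qquad f_1(x)=\frac1{2+jx},\qquad\Delta=f_1-f_0,\qquad u=\frac{\Delta}{|\Delta|}\qquad(x\in\mathbf R).$$

For $\sigma\in[0,1]$ let $J_\sigma=[\alpha,\beta]$, where $\alpha=\max(0,2\sigma-1)$ and $\beta=\min(1,2\sigma)$. Then $J_0=\{0\}$, $J_1=\{1\}$, and every $J_\sigma$ contains $0$ or $1$.

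Given a positive integer $N$, let $E=\{e\in\mathbf Z:\ 1\le|e|\le N^2\}$. For $e>0$, let $c^\sigma(e)$ be the value at $x=e/N$ of

$$f_0+\alpha\Delta+Nu,\qquad f_0+\beta\Delta-Nu,\qquad f_0+jNu,\qquad f_0-jNu,$$

for $e\equiv0,1,2,3\pmod 4$ respectively. Set $c^\sigma(-e)=\overline{c^\sigma(e)}$. Since $|\Delta|\le1/2$,

$$|f_b(e/N)-c^\sigma(e)|\le N+1/N\qquad(e\in E,\ b\in J_\sigma\cap\{0,1\}).\tag{2}$$

Call $g\in\mathbf C^E$ *$\sigma$-admissible* if $|g-c^\sigma|\le N+2/N$ on $E$. Call it *first order* if $qg=p$ on $E$ for complex polynomials $p$ and $q\ne0$ of degree at most one. Both conditions are closed.

**Theorem 5** *For $N$ large enough, every $\sigma$-admissible first order $g$, with any $\sigma\in[0,1]$, satisfies $|g(\pm N)-f_b(\pm1)|\le1/10$ for some $b\in\{0,1\}$. If $\sigma\in\{0,1\}$, then $b=\sigma$.*

**Proof.** Suppose there are counterexamples $(\sigma_N,g_N)$ with $N\to\infty$. Write $q_N(e/N)g_N(e)=p_N(e/N)$, where the coefficient vector of $q_N$ has norm one, and let $M_N=\max(1,\|p_N\|)$. Along a subsequence,

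$$\sigma_N\to\sigma,\qquad q_N\to q\neq0,\qquad p_N/M_N\to p,\qquad 1/M_N\to\rho.$$

Let $\xi=(g_N(e)-f_0)/u$, with $f_0$ and $u$ evaluated at $e/N$. For either sign of $e$, admissibility gives the four inequalities

$$\mathrm{Re}\,\xi\ge\alpha|\Delta|-\tfrac2N,\qquad\mathrm{Re}\,\xi\le\beta|\Delta|+\tfrac2N,\qquad\mathrm{Im}\,\xi\ge-\tfrac2N,\qquad\mathrm{Im}\,\xi\le\tfrac2N,$$

one for each residue class. Divide by $M_N$ and let $e/N\to x$ within each class. For real $x\ne0$ with $q(x)\ne0$ we obtain

$$p(x)/q(x)\in\rho\,\big(f_0(x)+J_\sigma\Delta(x)\big).$$

If $\rho=0$, this gives $p=0$, while $\|p\|=1$. So $\rho>0$. With $G=p/(\rho q)$, the rational function

$$\lambda=(G-f_0)/\Delta=(2+jx)\big(1-(1+jx)G\big)$$

takes values in $J_\sigma$ on the real line. It therefore has no pole on $\mathbf R\cup\{\infty\}$, and its other poles come in conjugate pairs. It has at most one finite pole, so it is constant.

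Now $G=(1-\lambda)f_0+\lambda f_1$ has at most one pole, which forces $\lambda=b\in J_\sigma\cap\{0,1\}$. The zero of $q$ is then the non-real pole of $f_b$, so $g_N(\pm N)\to f_b(\pm1)$. If $\sigma_N\in\{0,1\}$ for a large $N$, then $\sigma_N=\sigma=b$. This contradicts the choice of the sequence. ∎

Fix such an $N\ge2$. For the rest of this proof, constants in $O(\cdot)$ depend only on $N$.

*Detecting a switch.* For $b=0,1$, let $Z_b$ be the union of $\{b\}\times\mathbf C^E$ and the set of pairs $(\sigma,g)$ such that $g$ is $\sigma$-admissible, first order, and $|g(N)-f_b(1)|\le1/10$. These sets are closed. They are disjoint by Theorem 5, since $|\Delta(1)|>1/5$. The continuous function

$$\psi=\mathrm{dist}(\cdot,Z_0)-\mathrm{dist}(\cdot,Z_1)$$

satisfies $\psi(0,g)<0<\psi(1,g)$ for all $g$. If $\psi(\sigma,g)=0$ and $g$ is $\sigma$-admissible, then $g$ is not first order.

Put $D=N^2+1$. Extend an admissible $g$ by any values $g(\pm D)$ of modulus at most $N+2/N$, and form the two-column matrix

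$$B(g)=\left[\frac{g(e)-g(e')}{e-e'}\right]_{e\in E,\ e'=\pm D}.$$

If the columns are dependent, clearing denominators shows that $g$ is first order. If $B(g)=0$, then $g$ is constant, which Theorem 5 excludes because $|f_b(1)-f_b(-1)|\ge2/5$. By compactness there is $\gamma>0$ such that the singular values $s_1\geq s_2$ of $B(g)$ satisfy

$$s_1\ge\gamma\ \text{ for all admissible }g,\qquad s_2\ge\gamma\ \text{ if also }\psi(\sigma,g)=0.\tag{3}$$

*The data.* Let $L\ge4D$ be a large integer, depending only on $N$, and let $K=4L$. Then $m\theta\le\pi/(2L)$. Let $I$ consist of the integers $i$ with $1\le|i|\le m/2$, together with $0$ when $m$ is odd, so that $|I|=m$. For parameters $\sigma_i=\sigma_{-i}\in[0,1]$, define $h^\sigma$ by

$$\tilde h^\sigma(z_{iL+e})=(-1)^ic^{\sigma_i}(e)\qquad(i\in I,\ e\in E),$$

with all other Fourier samples zero. The samples are conjugate symmetric, so $h^\sigma$ is real.

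Choose $b_i=b_{-i}\in J_{\sigma_i}\cap\{0,1\}$. The function

$$H(z)=\sum_{i\in I}\frac{(-1)^iN\theta}{1-\exp(-(1+b_i)N\theta)\,z_{iL}/z}$$

is real, proper, stable and of order $m$. By (1), its values $H(z_l)$ are the Fourier samples of an element of $\mathcal S_m$. Since

$$\frac1{1-\exp(-w)}=\frac1w+O(1)\qquad(\mathrm{Re}\,w\ge0,\ |\mathrm{Im}\,w|\le3\pi/2),\tag{4}$$

the $i$-th term of $H(z_l)$ is $(-1)^if_{b_i}((l-iL)/N)+O(\theta)$ for $|l|\le(n+1)/2$.

Set aside the term with $iL$ nearest to $l$. In the others, use $f_b(x/N)=N/(jx)+O(x^{-2})$. The leading parts form at most four alternating sums with monotone terms of size $O(1/L)$, and the remainders sum to $O(1/L^2)$. Hence

$$H(z_l)=(-1)^if_{b_i}((l-iL)/N)+O(1/L)$$

for the nearest $i$. Together with (2) and $|f_b|\le1$, this gives $d_m(h^\sigma)\le N+1/N+O(1/L)$.

Take $\epsilon=1/(4N^2)$. For $L$ large, $(1+\epsilon)d_m(h^\sigma)\le N+2/N$. So for $y=A(h^\sigma)$, each $g_i(e)=(-1)^i\tilde y(z_{iL+e})$ is $\sigma_i$-admissible, and $|g_i(\pm D)|\le N+2/N$.

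The Poincaré–Miranda theorem states that a continuous map $[0,1]^d\to\mathbf R^d$ has a zero if each component has opposite signs on the corresponding pair of opposite faces. Apply it to $\sigma\mapsto(\psi(\sigma_i,g_i))_{i\in I,\,i\ge0}$, and fix a zero $\sigma$. By (3) and the symmetry $g_{-i}(e)=\overline{g_i(-e)}$, all $m$ matrices $B(g_i)$ have $s_2\ge\gamma$.

*Counting the order.* Consider the Loewner matrix

$$\Lambda_{l,l'}=\big(\tilde y(z_l)-\tilde y(z_{l'})\big)T_{l,l'},\qquad T_{l,l'}=\frac{j\theta z_l}{z_l-z_{l'}},$$

with rows $l=iL+e$ and columns $l'=i'L+e'$, where $i,i'\in I$, $e\in E$ and $e'=\pm D$.

The standard rank bound $\mathrm{rank}\,\Lambda\le k$ (cf. [11]) holds even if $Q$ in (1) vanishes at some sample points, say $v$ of them. Cancel these $v$ common factors from $P$ and $Q$, and delete the corresponding rows and columns, at most $v$ in total. Up to diagonal scaling, the remaining entries are values of $(P(z)Q(z')-P(z')Q(z))/(z-z')$. This polynomial has degree less than $k-v$ in $z$, so the remaining matrix has rank at most $k-v$.

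By (4), $T_{l,l'}=1/(l-l')+O(\theta)$. For $i\ne i'$,

$$\frac1{l-l'}=\frac1{(i-i')L}+O\!\left(\frac1{(i-i')^2L^2}\right).$$

Hilbert's inequality bounds the operator norm of $[1/(i-i')]_{i\ne i'}$ by $\pi$. The remainders have absolute row and column sums $O(1/L)$. So $T$ differs from the block diagonal matrix with blocks $[1/(e-e')]$ by $O(1/L)$ in operator norm.

Now $\Lambda=YT-TY'$ with diagonal matrices $Y,Y'$ of norm $O(1)$. Therefore

$$\big\|\Lambda-\mathrm{diag}\big((-1)^iB(g_i)\big)\big\|=O(1/L)<\gamma$$

for $L$ large. Thus $k\ge\mathrm{rank}\,\Lambda=2m$.

For the second assertion, divide the indices $i\ge0$ into $r$ groups, each containing at least $\lfloor m/(2r)\rfloor$ positive indices. In the Poincaré–Miranda step, compute $g_i$ from $A_\nu(h^\sigma)$ when $i$ is in group $\nu$. At the resulting $\sigma$, some $A_\nu$ meets the error bound. By (3), all $m$ blocks of its output have $s_1\ge\gamma$, and at least $2\lfloor m/(2r)\rfloor$ of them have $s_2\ge\gamma$. The same rank estimate completes the proof. ∎

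### Proof of Theorem 2

The classes $\mathcal S_k$ are invariant under a change of time scale. This symmetry is used to magnify a single obstruction until the choice of norm no longer matters.

*Continuous time coordinates.* Together with $y_0$, the moments

$$\mu_i(y)=\langle y,(z-1)^i(z+1)^{n-1-i}\rangle\qquad(0\le i<n)$$

are linear coordinates on $\mathcal L_n$. Write $Q(z)=\sum_{i=0}^kR_i(z-1)^i(z+1)^{k-i}$ and $R(s)=\sum_iR_is^i$. Then $Q$ annihilates $y$ if and only if

$$\sum_iR_i\,\mu_{i+t}(y)=0\qquad(t=0,\dots,n-1-k).\tag{5}$$

Monic $Q$ of degree $k$ with roots in $|z|\le1$ correspond to the compact set $\mathcal H$ of real $R$ of degree at most $k$ with $R(1)=1$ and no zeros in $\mathrm{Re}\,s>0$. Schur polynomials correspond to strictly Hurwitz $R$ of full degree. Hence the scaling $D_\delta:\mu_i\mapsto\delta^i\mu_i$ maps each class $\mathcal S_k$ and $\bar{\mathcal S}_k$ onto itself.

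For $y\in\bar{\mathcal S}_k$, the set of $R\in\mathcal H$ satisfying (5) is connected. To see this, extend $y_1,\dots,y_n$ to infinity using two monic annihilators $Q$ and $\hat Q$. The difference of the extensions satisfies the recurrence $Q\hat Q$ of order $2k\le n$ and starts with $n$ zeros, so it vanishes. The annihilators in question are therefore the products of one minimal polynomial with an arbitrary monic factor of complementary degree having roots in $|z|\le1$. Those roots can be contracted to zero.

*A separating function.* Define

$$\chi(R)=\sum_{i\ge m_0}R_i-\sum_{i\le m_0-3}R_i.$$

Each $R\in\mathcal H$ is a product of polynomials of degree at most two with nonnegative coefficients. So $R_i\ge0$, and successive indices of nonzero coefficients differ by at most two. Thus $\chi(R)=0$ implies $R_{m_0-2}+R_{m_0-1}>0$. By compactness, there is $\gamma>0$ such that this sum exceeds $4\gamma$ whenever $\chi(R)=0$.

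Let $\mu^*_i=1$ for $i=m_0-1$ and $\mu_i^*=0$ otherwise. Suppose

$$|\mu_i(y)-\mu_i^*|\le2\gamma\qquad(0\le i\le k+1).\tag{6}$$

Then (5) with $t=0,1$ gives $R_{m_0-1}\le2\gamma$ and $R_{m_0-2}\le2\gamma$. So no annihilator of $y$ in $\mathcal H$ has $\chi=0$.

*The two models.* For $0<\eta<1$, let $q_0=(s+\eta)^{m_0}$ and $q_1=(1+\eta s)^{m_1}$. Define $x^0,x^1\in\mathcal L_n$ by $x^0_0=x^1_0=0$ and

$$\mu_i(x^0)=\operatorname*{Res}_{s=-\eta}\frac{s^i}{q_0q_1},\qquad\mu_i(x^1)=-\operatorname*{Res}_{s=-1/\eta}\frac{s^i}{q_0q_1}.$$

The moments of $x^b$ satisfy the recurrence $q_b$, so $x^b\in\mathcal S_{m_b}$. Summing residues shows that the moments agree for $i\le m_0+m_1-2$ and differ for $i=m_0+m_1-1\le n-1$. Also $\mu_0(x^0)\ne0$, because no derivative of $1/q_1$ vanishes.

As $\eta\to0$, integration over $|s|=1$ gives $\mu_i(x^0)\to\mu_i^*$. Moreover $q_0/q_0(1)\to s^{m_0}$ and $q_1/q_1(1)\to1$. Fix $\eta$ so small that $|\mu_i(x^0)-\mu_i^*|\le\gamma$ for $i\le k+1$, and

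$$\chi(q_0/q_0(1))>0>\chi(q_1/q_1(1)).$$

Set $y^b=D_\delta x^b$. The norm estimates in the theorem follow from equivalence of norms on $\mathcal L_n$.

Suppose a connected set $\Gamma\subset\bar{\mathcal S}_k$ contains $y^0,y^1$ and lies within $c\delta^{k+1}$ of $y^0$. If $c$ is small enough, independently of $\delta$, every point of $D_\delta^{-1}\Gamma$ satisfies (6). Consider the points of $D_\delta^{-1}\Gamma$ having an annihilator in $\mathcal H$ with $\chi\ge0$, and those having one with $\chi\le0$. These two sets are relatively closed, nonempty, and cover $D_\delta^{-1}\Gamma$, so they share a point. The annihilators of that point form a connected set, so one of them has $\chi=0$. This contradiction proves the main assertion.

*Proof of (a).* Take $m_0=m_1=m$ and $k=2m-3$. A continuous map $A$ of finite ratio fixes $y^0$ and $y^1$, and sends the segment between them to a connected set. Some $h$ on the segment therefore satisfies

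$$d_m(h)\le C\delta^{2m-1},\qquad\|h-A(h)\|\ge c\delta^{2m-2}-C\delta^{2m-1}.$$

Letting $\delta\to0$ contradicts finiteness of the ratio.

*Proof of (b).* Take $m_0=3$, $m_1=k$ and $h=y^0$, with $C\delta<c/2$. The compact set $\{y\in\bar{\mathcal S}_k:\ \|h-y\|\le c\delta^{k+1}/2\}$ contains $y^0$ and $y^1$ in different components. It thus splits into two disjoint compact parts separating them. A minimizer of the error over the part containing $y^1$ has positive error, smaller than $c\delta^{k+1}/2$. It is a local minimizer over $\bar{\mathcal S}_k$. ∎

### Proof of Theorem 3

As in [1], denominators are averaged through their squared moduli. The mirrored factor of the average $q$ is then replaced by the derivative $q'$. The estimate that makes this possible is the following.

**Theorem 6** *Let $q_i$ be finitely many real monic Schur polynomials of degree $m$. Let $w_i\ge0$, $\sum_i w_i=1$, and $\Phi(z)=\sum_iw_i|q_i(z)|^2$. If $q$ is a real Schur polynomial of degree $m$ with $|q|^2=\Phi$ on the unit circle, then*

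$$|q(z)|\le(3+24m)^m\,\Phi(z)^{1/2}\qquad(|z|\le2).$$

**Proof.** Write $q^*(z)=z^mq(1/z)$. Then $q=\sum_iw_iq_i\,q_i^*/q^*$. The function $\sum_iw_i|q_i^*/q^*|^2$ is subharmonic in the unit disk and equals one on its boundary. The maximum principle and the Cauchy–Schwarz inequality give $|q|\le\Phi^{1/2}$ for $|z|\le1$.

Now let $|z|=1+r$ with $0<r\le1$. Place $m+1$ equally spaced points on an arc of the unit circle of length $r$ starting at $z/|z|$. They are at least $r/(2m)$ apart, so one of them, $\zeta$, is at distance at least $r/(4m)$ from all roots of $q$. Also $|z-\zeta|\le2r$.

It follows that $|z-\lambda|\le(1+8m)|\zeta-\lambda|$ for the roots $\lambda$ of $q$, and $|\zeta-\lambda|\le3|z-\lambda|$ for the roots $\lambda$ of each $q_i$. Hence

$$|q(z)|\le(1+8m)^m\Phi(\zeta)^{1/2}\le(3+24m)^m\Phi(z)^{1/2}.\qquad∎$$

Below, constants in $O(\cdot)$ depend only on $m$, $n$ and the norm.

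*Construction.* Set $A(h)=h$ on $\bar{\mathcal S}_m$. Cover the complement by the open sets $\{h:\ \|h-y\|<2d_m(h)\}$, $y\in\mathcal S_m$. Take a subordinate locally finite partition of unity $w_i(h)$, with associated models $y^i$ and monic Schur annihilators $q_i$ of degree $m$.

Let $q$ be the spectral factor in Theorem 6 with positive leading coefficient. Its reversal $q^*$ is the outer function with modulus $\Phi^{1/2}$ on the circle, so $q$ depends continuously on $h$. Its coefficients are $O(1)$. Its leading coefficient is the geometric mean of $\Phi^{1/2}$ over the circle, which is at least one by Jensen's formula and concavity of the logarithm.

By the Gauss–Lucas theorem, $qq'$ is a Schur polynomial of degree $2m-1$. Let $A(h)$ keep $h_0,\dots,h_{2m-1}$ and continue by the recurrence $qq'$. This is continuous in $h$. Put $d=d_m(h)$. The difference $h-A(h)$ solves a recurrence with bounded coefficients and zero initial values, so it suffices to prove

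$$\langle h,z^tqq'\rangle=O(d)\qquad(0\le t\le n-2m).\tag{7}$$

*Reduction to an area integral.* Keep only the indices with $w_i(h)>0$, numbered from $1$. Let $p_i/q_i$ be the strictly proper transfer function with first samples $y^i_1,\dots,y_n^i$. The polynomial

$$D_{il}=p_iq_l-p_lq_i=q_iq_l\,(p_i/q_i-p_l/q_l)$$

is obtained from $q_iq_l$ and the samples $y^i_t-y^l_t$ with $1\le t\le2m$. So its coefficients are $O(d)$.

Define $G=\Phi^{-1}\sum_iw_ip_i\bar q_i$ away from the finitely many zeros of $\Phi$. On $|z|=2$ it is a pointwise convex combination of the functions $p_i/q_i$, and $|q_i|\ge1$ there. Hence $G=p_1/q_1+O(d)$ on that circle, and

$$\langle h,z^tqq'\rangle=\frac1{2\pi j}\oint_{|z|=2}z^tqq'G\,dz+O(d).\tag{8}$$

A computation familiar from the $\bar\partial$ approach to the corona theorem [12] gives

$$\frac{\partial G}{\partial\bar z}=\frac1{\Phi^2}\sum_{i<l}w_iw_lD_{il}\overline{W_{il}},\qquad W_{il}=q_i'q_l-q_iq_l'.$$

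Put $\kappa=\Phi^{-1}\big(\sum_{i<l}w_iw_l|W_{il}|^2\big)^{1/2}$. By Cauchy–Schwarz and Theorem 6, for $|z|\le2$,

$$\left|z^tqq'\frac{\partial G}{\partial\bar z}\right|\le O(d)\,\kappa\,\frac{|qq'|}{\Phi}\le O(d)\,\kappa\left|\frac{q'}q\right|\le O(d)\sum_{q(\lambda)=0}\frac{\kappa(z)}{|z-\lambda|}.\tag{9}$$

*Integrating the bound.* The integral of $\kappa$ along any straight line is at most $12m(m+1)$. The argument is of the type used for Spijker's lemma [13]. The vector polynomial $f=(\sqrt{w_i}\,q_i)_i$ takes values in a complex subspace of dimension at most $m+1$. By Lagrange's identity, $\kappa$ is the length of the component of $f'/|f|$ orthogonal to $f$. So $\kappa$ is at most the speed of $f/|f|$ along the line.

In an orthonormal basis of that subspace, each of the at most $2(m+1)$ real coordinates of $f/|f|$ has the form $U/\sqrt\Phi$. Here $U$ and $\Phi$ are polynomials of degrees at most $m$ and $2m$ in the parameter of the line. The numerator $2U'\Phi-U\Phi'$ of the derivative has degree less than $3m$ and vanishes at the zeros of $\Phi$. Unless it is identically zero, the line splits into at most $3m$ intervals on which the coordinate is monotone with values in $[-1,1]$. In either case the modulus of the derivative has integral at most $6m$, which proves the claim.

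In polar coordinates about $\lambda$, each term $\kappa/|z-\lambda|$ now has area integral $O(1)$. So the left side of (9) has integral $O(d)$ over $|z|\le2$. By Theorem 6 and Cauchy–Schwarz, $qG$ is bounded there, so the zeros of $\Phi$ contribute nothing to Green's formula. The contour integral in (8) is therefore $O(d)$, which proves (7). ∎

### Proof of Theorem 4

Fix distinct real numbers $x_1,\dots,x_n>1$. Put $\omega(z)=\prod_l(z-x_l)$ and $Y_l(y)=\langle y,\omega/(z-x_l)\rangle$, and define

$$\|y\|=\max\{|y_0|,|Y_1(y)|,\dots,|Y_n(y)|\}.$$

Lagrange interpolation gives $\langle y,\phi\rangle=\sum_l\phi(x_l)Y_l(y)/\omega'(x_l)$, so this is a norm. The sum $\sum_l\phi(x_l)/\omega'(x_l)$ vanishes when $\deg\phi\le n-2$. A dimension count then shows that $Q$, of degree at most $m$, annihilates $y$ exactly when

$$Q(x_l)Y_l(y)=P(x_l)\qquad(l=1,\dots,n)$$

for a real polynomial $P$ of degree less than $m$.

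Let $X$ be the convex set of such triples $(y_0,P,Q)$ with $Q(x_l)>0$ for all $l$. Let $\tau$ return the sequence in $\mathcal R_m$ with initial sample $y_0$ and $Y_l=P(x_l)/Q(x_l)$, and let $F=\|h-\tau\|$. The condition $F\le\gamma$ reads

$$|h_0-y_0|\le\gamma,\qquad|Q(x_l)Y_l(h)-P(x_l)|\le\gamma\,Q(x_l)\quad(l=1,\dots,n),$$

which is a system of linear inequalities. So $F$ is quasi-convex. Monic Schur polynomials are positive at every $x_l$, so every element of $\mathcal S_m$ is a possible output, and $\inf F\le d_m(h)$. ∎

## References

[1] A. Megretski, Optimal model order reduction for finite length segments of LTI system unit sample response, preprint, 2005.

[2] M. H. Gutknecht and L. N. Trefethen, Nonuniqueness of best rational Chebyshev approximations on the unit disk, *J. Approx. Theory* 39 (1983).

[3] R. Ghane and B. Hassibi, Scalar $H_\infty$ rational approximation is NP-hard, arXiv:2612.46146.

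[4] S. V. Konyagin, On continuous operators of generalized rational approximation, *Mat. Zametki* 44 (1988).

[5] K. S. Ryutin, Uniform continuity of generalized rational approximations, *Math. Notes* 71 (2002).

[6] E. W. Cheney and H. L. Loeb, Two new algorithms for rational approximation, *Numer. Math.* 3 (1961).

[7] C. I. Byrnes and A. Lindquist, The stability and instability of partial realizations, *Systems Control Lett.* 2 (1982).

[8] Y. Zheng, Y. Tang and N. Li, Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control, arXiv:2102.04393.

[9] When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification, arXiv:2612.42821.

[10] M. Hardt, T. Ma and B. Recht, Gradient descent learns linear dynamical systems, arXiv:1609.05191.

[11] A. C. Antoulas and B. D. O. Anderson, On the scalar rational interpolation problem, *IMA J. Math. Control Inform.* 3 (1986).

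[12] L. Hörmander, Generators for some rings of analytic functions, *Bull. Amer. Math. Soc.* 73 (1967).

[13] M. N. Spijker, On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem, *BIT* 31 (1991).
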